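# Sanctions of bounded capacity and the evolution of norms in arbitrarily large voluntary groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution that spreads a limited amount of punishment over all offenders loses its force when offenders are many. Sasaki showed that small penalties can nevertheless lead to cooperation in public good games with optional participation. That mechanism relies on random perturbations: an open set of orbits ends in non-participation unless the total penalty grows in proportion to the group size $n$. Here we show that neither noise nor a growing penalty is needed. We study the replicator dynamics of symmetric games with finitely many actions, in which one player has little influence on a large group. Suppose that a prescribed action, the norm, pays more than the entrance fee when everybody follows it, and that every coarse correlated equilibrium of the unsanctioned large-group game pays less. Then an anonymous rule, whose total fine per game is bounded independently of $n$, makes almost every orbit converge to full participation and full compliance. In contrast, if there is a competing evolutionarily stable state, and either participation is compulsory or the fee is below that state's payoff, every anonymous rule needs total fines of order $n$. For the public good game with contribution cost $c$, and any positive fee below the cooperative payoff, the exact threshold is $2c$ under optional participation and $nc$ under compulsory participation.

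**Keywords** evolutionary game theory · public good games · punishment · optional participation · enforcement capacity · volume expansion

## 1 Introduction

Collective action becomes harder as groups grow, and sanctions are the standard remedy [1,2]. Sanctions, however, have their own problem of scale. An authority that can deter one offender is swamped when its resources are spread over a thousand, so general compliance and general offending can both be stable [3,4]. One known solution ranks individuals and prosecutes them in order of priority [5,6], which gives up equal treatment for equal behavior. Evolutionary studies of cost-efficient incentives usually keep equal treatment and work with a per capita budget, so that the total grows with the group [7,8].

A second line of work lets players stay out of the game. The option to abstain undermines universal defection [9] and, in finite populations, helps punishment to emerge [10,11]. Experiments have also found that coordination improves when entry is costly [12] and when groups start small and grow [13].

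Sasaki *et al.* [14] combined optional participation with a sanctioning institution, and Sasaki [15] classified the resulting dynamics for cooperators, defectors and non-participants. With group size $n$ and contribution cost $c$, a per capita penalty $\delta>c/n$ makes cooperation locally stable. For every $\delta<c$, however, an open set of orbits converges to non-participation, from which only random perturbations lead to cooperation. Deterministic convergence from almost every state thus still requires a total penalty of at least $nc$, as in the compulsory game. Sasaki [15] closes by noting that his model offers very few actions, and by asking how order could emerge from a disordered world.

Here we prove that an institution of fixed capacity can establish order in groups of any size, with any finite list of actions and without noise, provided that the entrance fee makes unsanctioned play unprofitable and leaves the norm profitable (Theorem 2). The norm need not be an equilibrium of the game, and the unsanctioned dynamics need not converge. The rule is to fine all violators when they are few and none when they are many. Conversely, a competing evolutionarily stable state forces a capacity of order $n$ if participation is compulsory or the fee is below that state's payoff (Theorem 1). For a class containing the public good game and all pairwise coordination games, we show that any capacity above twice the largest temptation suffices in the appropriate range of fees (Theorem 3). This is sharp for the game of [14,15].

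The planar methods of [15] do not extend to many actions, so we follow the evolution of volume in logarithmic coordinates. This approach goes back to Eshel and Akin [16], see also [17]. The comparison of exponential volume growth with bounded speed is due to Cheung and Piliouras [18, Lemma 6], who used it to prove instability of discrete-time learning. Rantzer [19] derives almost global convergence from a related divergence condition. We also use the no-regret property of the replicator dynamics [20]. The new step is to show that the swamping of a sanction produces volume expansion, and that an abrupt sanction produces enough to overcome any contraction caused by the game.

## 2 Model

### 2.1 Norms and sanctions

Samples of $n\ge2$ players are drawn from an infinite, well-mixed population. Each player either stays out and obtains $0$, or participates with one of the actions $0,1,\dots,k$, where $k\ge1$. Action $0$ is the *norm*, and the others are *violations*. As in [14,15], a game takes place only if at least two players participate. A lone participant obtains $0$.

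For a given participant, let $a=(a_0,\dots,a_k)$ count the actions of the *other* participants. Let $m=\sum_i a_i\ge1$ be their number, and $D=m-a_0$ the number of violators among them. Action $i$ yields
$$u_i(a)-\sigma-p_i(a),$$
where $u_i(a)\in[0,1]$ is the game payoff, $\sigma>0$ is the entrance fee, and $p_i(a)\ge0$ is a fine. The restriction to $[0,1]$ only fixes an origin and a unit, and we drop it in Sect. 3.4.

Let $\Sigma$ be the simplex of distributions over actions, with vertices $e_0,\dots,e_k$. Throughout, we assume that there are a constant $L\ge1$ and functions $g_i$ on $\Sigma$ such that, for all $m\ge1$:

- **(G1)** $|u_i(a+e_j)-u_i(a)|\le L/(m+1)$ for all $i,j$ and all $a$ with sum $m$.
- **(G2)** If $m$ co-participants draw their actions independently from $f\in\Sigma$, the mean of $u_i(a)$ differs from $g_i(f)$ by at most $L/\sqrt m$.
- **(G3)** Universal compliance is profitable: $u_0(me_0)=w$, where $w>\sigma$.

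We call $g$ the *large-group game* and put $\bar g(f)=f\cdot g(f)$. As a uniform limit of polynomials, $g$ is continuous.

Conditions (G1) and (G2) hold whenever $u_i(a)=g_i(a/m)$ with $g$ Lipschitz. This includes nonlinear public goods with several contribution levels. For *matrix games*, $u_i(a)=\sum_jA_{ij}a_j/m$, they hold with $L=1$ for every $k$. The public good game of [14,15], with multiplication factor $r$, is the matrix game
$$A_{00}=(r-1)c,\qquad A_{01}=-c,\qquad A_{10}=rc,\qquad A_{11}=0. \tag{1}$$

A *schedule* is any choice of the functions $p_i$, and it may depend on $n$. Schedules are anonymous: participants in one game who act alike pay the same expected fine. The *capacity* of a schedule is the largest total fine that it imposes in one game. The penalty scheme of [15] has capacity $n\delta$. We shall use two other schedules, neither of which fines the norm.

- **The threshold rule** with integer parameter $K$. If $n>4K$, each violator pays $24$ when the game has at most $K$ violators, and nobody pays otherwise. If $n\le4K$, each violator always pays $2$. The capacity is at most $24K$.
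- **Equal sharing** of an amount $B$. Each violator pays $B/(D+1)$. The capacity is $B$.

### 2.2 Pay-offs

Let $x_i$ be the frequency of action $i$, let $z$ be that of non-participants, and let $y=x_1+\dots+x_k$. Following [15], we describe the participants by $f=x/(1-z)\in\Sigma$. A participant finds a partner with probability $\rho=1-z^{n-1}$.

Unless stated otherwise, $\mathbb E$ and $\operatorname{Cov}$ refer to the distribution of $a$ *conditional on $m\ge1$*. Put
$$q_i=\mathbb E\,p_i(a),\qquad \pi_i=\mathbb E\,u_i(a)-\sigma-q_i,\qquad \bar\pi=f\cdot\pi .$$
These functions extend continuously to $(f,z)\in\Sigma\times[0,1]$, with $m=1$ at $z=1$. The replicator dynamics are
$$\dot x_i=x_i(\rho\pi_i-\bar P),\qquad \dot z=-z\bar P,\qquad \bar P=\rho(1-z)\bar\pi. \tag{2}$$

In the interior of the state space we use the coordinates $s_i=\log(x_i/z)$ and the time $\tau$ given by $d\tau=\rho\,dt$. This change of time does not affect orbits or their limits. With a prime for $d/d\tau$ and $\ell=\log[(1-z)/z]$, Eq. (2) gives
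$$s_i'=\pi_i,\qquad (\log f_i)'=\pi_i-\bar\pi,\qquad \ell'=\bar\pi. \tag{3}$$

Let C be the state $x_0=1$, and N the state $z=1$. A schedule *establishes the norm* if the orbit of Lebesgue-almost every initial state converges to C. For compulsory participation we use the same definition on the face $z=0$, where the middle equation in (3) holds.

We record three elementary facts. First, without conditioning, the mean of $1/(m+1)$ is $(1-z^n)/[n(1-z)]$, and conditioning on $m\ge1$ can only lower it. Since $1/m\le2/(m+1)$, (G2) and Jensen's inequality yield
$$|\mathbb E\,u_i-g_i(f)|\le L\sqrt{\frac{2}{n(1-z)}}. \tag{4}$$
Second, the expected total fine in a sample cannot exceed the capacity $B$, so
$$n\rho\sum_i x_iq_i\le B. \tag{5}$$
Third, suppose that $p_0=0$ and that $f\to e_0$ along an interior orbit. Then $\ell'\to w-\sigma>0$ by (G3), and the orbit converges to C.

## 3 Results

### 3.1 Compulsory participation and low fees

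We begin with the cases in which a bounded institution must fail. A state $f^*\in\Sigma$ is *evolutionarily stable* if $(f^*-f)\cdot g(f)>0$ for all $f\ne f^*$ near $f^*$ [17]. Every strict Nash equilibrium has this property.

**Theorem 1.** *Suppose that $g$ has an evolutionarily stable state $f^*\ne e_0$, and that either participation is compulsory or $\sigma<\bar g(f^*)$. Then there is $\kappa>0$ such that, for all large $n$, no schedule of capacity at most $\kappa n$ establishes the norm.*

*Proof.* Let $I(f)=\sum_if_i^*\log(f_i^*/f_i)$, summed over the support of $f^*$. For sufficiently small $h>0$, the set $U=\{I\le h\}$ is a compact neighborhood of $f^*$ that excludes $e_0$, and $f_i\ge f_i^*/2$ on $U$. Moreover, there is $\gamma>0$ such that $(f^*-f)\cdot g(f)\ge\gamma$ where $I=h$ and, in the optional case, $\bar g\ge\sigma+\gamma$ on $U$.

Consider the region $f\in U$, $z\le1/2$. There $\rho\ge1/2$, so Eq. (5) gives $\sum_if_iq_i\le4\kappa$, and hence $\sum_if_i^*q_i\le8\kappa$. The error in Eq. (4) is at most $2L/\sqrt n$. Where $I=h$, we obtain
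$$I'=-(f^*-f)\cdot\pi\le-\gamma+8\kappa+4L/\sqrt n .$$
In the optional case, also $\ell'\ge\gamma-4\kappa-2L/\sqrt n$ throughout the region. For $\kappa=\gamma/16$ and $n>(8L/\gamma)^2$, the region is therefore forward invariant. It has positive measure and is bounded away from C. In the compulsory case, the same holds for its intersection with $z=0$. ∎

### 3.2 Expansion of volume

From now on, unless an arbitrary schedule is specified, $p_0=0$ and every violator pays the same fine $p(D)$. We write $q=\mathbb E\,p(D)$.

**Lemma 1.** *In the coordinates $s$, the vector field $\pi$ has divergence $\Gamma+\Phi$, where*
$$\Gamma=\sum_i\operatorname{Cov}(u_i(a),a_i),\qquad \Phi=-\operatorname{Cov}(p(D),D).$$
*For every $n$, we have $\Gamma\ge-3L$. For a matrix game,*
$$\Gamma=\sum_if_iA_{ii}-f\cdot Af=\sum_{i<j}f_if_j(A_{ii}+A_{jj}-A_{ij}-A_{ji}). \tag{6}$$

*Proof.* The conditional probability of $a$ is proportional to a multinomial coefficient times $e^{s\cdot a}$. Hence $\partial\,\mathbb EF/\partial s_i=\operatorname{Cov}(F,a_i)$ for every function $F(a)$, which gives the divergence.

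For a matrix game, $\mathbb E[u_i\mid m]=(Af)_i$ does not depend on $m$, and $\operatorname{Cov}(u_i,a_i\mid m)=f_i[A_{ii}-(Af)_i]$. This gives Eq. (6). The general bound is proved in Appendix A. ∎

In particular, a fine that decreases with the number of violators contributes $\Phi\ge0$ to the divergence. The next lemma is a continuous-time form of the argument in [18].

**Lemma 2.** *Suppose that $|\pi_i|\le V$ for all $i$. The initial points in $[-R,R]^{k+1}$ whose orbits satisfy $\int_0^\tau(\Gamma+\Phi)\ge\lambda\tau$ form a set of volume at most $e^{-\lambda\tau}(2R+2V\tau)^{k+1}$.*

*Proof.* The time-$\tau$ map is a diffeomorphism of $\mathbb R^{k+1}$. By Liouville's formula, its Jacobian determinant on this set is at least $e^{\lambda\tau}$. The image lies in a cube of side $2R+2V\tau$. ∎

### 3.3 Convergence under the threshold rule

We first make precise what it means for unsanctioned play to be unprofitable. For a nonempty set $S$ of actions and an interior point $f$ of $\Sigma$, let
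$$\bar g_S(f)=\frac{\sum_{i\in S}f_ig_i(f)}{\sum_{i\in S}f_i}.$$
The *regret* of a probability measure $\nu$ on the interior of $\Sigma$ is the maximum of $\int(g_j-\bar g_S)\,d\nu$ over all $S$ and all $j\in S$. We say that the fee has *margin* $\varepsilon\in(0,1]$ if, for some $\alpha\in[0,1/2]$:

- **(M1)** $g_0(f)-g_i(f)\ge\varepsilon$ for all $i\ge1$ whenever $f_0>1-\alpha$.
- **(M2)** Every $\nu$ that is concentrated on $\{f_0\le1-\alpha\}$ and has regret at most $\varepsilon$ satisfies $\int\bar g\,d\nu<\sigma-\varepsilon$.

The main case is $\alpha=0$, where (M1) is vacuous. Positive $\alpha$ allows for norms that are already strict equilibria. The margin depends only on $g$ and $\sigma$, and not on $n$.

By a *coarse correlated equilibrium* of $g$ we mean a probability measure $\nu$ on $\Sigma$ with $\int(g_j-\bar g)\,d\nu\le0$ for all $j$. Its payoff is $\int\bar g\,d\nu$.

**Lemma 3.** *A fee $\sigma<w$ has a positive margin in each of the following cases.*

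*(a) It exceeds the payoff of every coarse correlated equilibrium of $g$.*

*(b) Some violation strictly dominates the norm in $g$, and $\bar g(f)<\sigma$ whenever $f_0=0$.*

*(c) The norm is uniquely efficient, meaning that $\bar g(f)<w$ for all $f\ne e_0$; in addition, $\max_{i\ge1}g_i(e_0)\ne w$, and $\sigma$ is sufficiently close to $w$.*

*Proof.* In (a) and (b), take $\alpha=0$. If (M2) fails for every $\varepsilon$, there are measures with regret tending to at most $0$ that converge weakly to a measure $\nu$ on $\Sigma$ with $\int\bar g\,d\nu\ge\sigma$. Taking $S$ to be the set of all actions shows that $\nu$ is a coarse correlated equilibrium, which contradicts (a). If $g_j-g_0\ge d>0$, then $g_j-\bar g_{\{0,j\}}\ge df_0$. Hence $\nu$ is concentrated on $\{f_0=0\}$, which contradicts (b).

In (c), suppose first that $\max_{i\ge1}g_i(e_0)>w$. The coarse correlated equilibria form a weakly compact set that excludes the point mass at $e_0$. Their payoffs are thus bounded away from $w$, and (a) applies. If the maximum is below $w$, then (M1) holds for some $\alpha>0$ and all small $\varepsilon$. On $\{f_0\le1-\alpha\}$, the function $\bar g$ has a maximum $w_1<w$. So (M2) holds for $\sigma\in(w_1,w)$ and $\varepsilon<\sigma-w_1$. ∎

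Case (b) is a general social dilemma. It places no condition on the dynamics among the violators, which may be cyclic or chaotic. We can now state the main result.

**Theorem 2.** *Assume (G1)–(G3), let the fee have margin $\varepsilon$, and let*
$$K\ge\max\{2500,\;128L^2/\varepsilon^2\}.$$
*Then, for every $n\ge2$, the threshold rule establishes the norm, with capacity at most $24K$.*

*More precisely, there is a forward invariant set $W$ in which all orbits converge to* C*, with the following property. For a uniformly distributed initial state and any $\tau\ge8\varepsilon^{-1}\log n$, the probability that the orbit is outside $W$ at time $\tau$ is at most*
$$(k+2)^2e^{-\varepsilon\tau/8}+(51\tau)^{k+1}e^{-2\tau}. \tag{7}$$

For matrix games, the capacity is thus $O(\varepsilon^{-2})$, uniformly in both the group size and the number of actions.

*Proof.* **Step 1: few violators.** If $n>4K$, let $T$ be the set of interior states with
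$$(n-1)y\le K+\sqrt K .$$
If $n\le4K$, let $T$ be the whole interior. Appendix A shows that $q\ge2$ on $T$. Since $\pi_0\ge-\sigma$ and $\pi_i\le1-\sigma-q$ for $i\ge1$, we have
$$\pi_i\le\min\{0,\pi_0\}-1\qquad\text{on }T,\text{ for }i\ge1. \tag{8}$$
Consequently, both
$$\log\frac{y}{1-y}=\log\sum_{i\ge1}e^{s_i}-\log(1+e^{s_0})\qquad\text{and}\qquad\log\frac{y}{x_0}$$
decrease at rate at least $1$ in $T$. Thus $T$ is forward invariant, and its orbits satisfy $f\to e_0$ and converge to C. This settles the case $n\le4K$, with $W=T$. Assume from now on that $n>4K$.

**Step 2: many violators.** Outside $T$ we have $n(1-z)>K$, so Eq. (4) gives
$$|\mathbb E\,u_i-g_i(f)|\le L\sqrt{2/K}\le\varepsilon/8. \tag{9}$$
Also, $\mathbb ED=(n-1)y/\rho>K+\sqrt K$, whereas $p(D)=0$ unless $D<K$. Therefore
$$\Phi=\mathbb E\big[p(D)(\mathbb ED-D)\big]\ge\sqrt K\,q\qquad\text{outside }T. \tag{10}$$

Let $W$ consist of $T$ and the interior states with $f_0>1-\alpha$. By Eq. (8) inside $T$, and by (M1) and Eq. (9) outside it, $\pi_0-\pi_i\ge\varepsilon/2$ throughout $W$ for all $i\ge1$. Hence $\log(y/x_0)$ decreases at rate at least $\varepsilon/2$ in $W$. It follows that $W$ is forward invariant and that its orbits converge to C.

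**Step 3: an orbit that avoids $W$ is often fined.** Fix $\tau\ge8\varepsilon^{-1}\log n$ and put $R=\varepsilon\tau/8$. Consider an orbit whose $k+2$ initial frequencies are all at least $e^{-R}$, and which is outside $W$ at time $\tau$. It is then outside $W$ during all of $[0,\tau]$. Write $\langle\cdot\rangle$ for the average over this interval, and let $\nu$ be the corresponding distribution of $f$. This measure is concentrated on $\{f_0\le1-\alpha\}$.

Participation cannot have collapsed along this orbit: $\ell(\tau)\ge\log y(\tau)\ge-\log n$, while $\ell(0)\le R$. By Eqs. (3) and (9), $\ell'\le\bar g-\sigma+\varepsilon/8$. Hence
$$\langle\bar g\rangle\ge\sigma-\frac{\varepsilon}{8}-\frac{\log n+R}{\tau}\ge\sigma-\frac{3\varepsilon}{8}.$$
By (M2), there are $S$ and $j\in S$ with $\langle g_j-\bar g_S\rangle>\varepsilon$.

The function $\psi=\log\big(f_j/\sum_{i\in S}f_i\big)$ is never positive, and $\psi(0)\ge-R$. Thus $\langle\psi'\rangle\le\varepsilon/8$. On the other hand, Eqs. (3) and (9) give
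$$\psi'\ge g_j-\bar g_S-\varepsilon/4-q .$$
Averaging yields $\langle q\rangle>\varepsilon-\varepsilon/4-\varepsilon/8>\varepsilon/2$.

**Step 4: such orbits are rare.** By Lemma 1 and Eq. (10), every orbit considered in Step 3 satisfies
$$\langle\Gamma+\Phi\rangle\ge-3L+\sqrt K\,\varepsilon/2\ge(\sqrt{32}-3)L>2 .$$
It starts in $[-R,R]^{k+1}$, and $|\pi_i|\le25$ everywhere. By Lemma 2, these initial points have volume at most $(51\tau)^{k+1}e^{-2\tau}$. In the coordinates $s$, the uniform distribution has density $(k+1)!\,z\prod_ix_i\le1$, so the same bound holds for their probability.

Finally, the probability that some initial frequency is below $e^{-R}$ is at most $(k+2)(k+1)e^{-R}$. This proves Eq. (7). Letting $\tau\to\infty$ shows that almost every orbit enters $W$. ∎

The rule uses no information about the game beyond the choice of $K$. If $K$ tends to infinity with $n$, however slowly, then one sequence of rules works for every game and fee with positive margin, once $n$ is large enough.

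The estimate (7) also shows that the institution typically needs no endowment.

**Corollary 1.** *Fix the game, the fee and $K$ as in Theorem 2, and draw the initial state uniformly. With probability tending to $1$ as $n\to\infty$:*

*(a) Violators exceed a fraction $1/n$ of the population for a total time of at most $20\varepsilon^{-1}\log n$, measured in the original time $t$.*

*(b) The fines per head, summed over all time, are $O(n^{-1}\log n)$.*

*(c) An institution that starts with no funds, collects the fees, and pays a fixed cost per unit of fine is never in deficit.*

*Proof.* Let $n>4K$, and put $\tau_0=8\varepsilon^{-1}\log n$ and $\tau_1=10\varepsilon^{-1}\log n$. By Eq. (7), the orbit is in $W$ at time $\tau_0$ with probability tending to $1$. At that time either it lies in $T$, where $y/(1-y)\le1$, or it satisfies $y/x_0\le1$. Steps 1 and 2 then give $y(\tau)\le e^{-\varepsilon(\tau-\tau_0)/2}$ for $\tau\ge\tau_0$. Thus $y\le1/n$ after time $\tau_1$. While $y>1/n$ we have $\rho\ge1/2$, and (a) follows.

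Per unit of $\tau$, fines accrue at the rate $yq$ per head. This rate is at most $24y$. By Eq. (5), it is also at most $48K/n$ when $y>1/n$, and hence always. The total is therefore at most $48K\tau_1/n+48/(\varepsilon n)$, which proves (b).

Fees accrue at the rate $\sigma(1-z)$. With probability tending to $1$, we have $1-z(0)\ge n^{-1/2}$. Since $(\log(1-z))'=z\bar\pi\ge-25$, the fee rate is then at least $\sigma e^{-25}n^{-1/2}$ for $\tau\le1$. For large $n$, this covers the running cost up to $\tau=1$. By (b), the fees collected by then also exceed the total cost over all time. ∎

### 3.4 Equal sharing and the threshold $2c$

If the game itself does not contract volume, a much smaller capacity suffices. By Eq. (6), this is so for matrix games with
$$A_{ii}+A_{jj}\ge A_{ij}+A_{ji}\qquad\text{for all }i,j. \tag{11}$$
The class includes all supermodular matrix games and all *coordination games*, by which we mean matrix games in which every action is a strict equilibrium. The public good game (1) satisfies Eq. (11) with equality. Define the largest temptation as
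$$c=\max_{i,j}\,(A_{ij}-A_{0j})\ge0 .$$
For the game (1), this is the contribution cost.

**Theorem 3.** *Consider a matrix game satisfying Eq. (11), and a fee with $\max_{i\ge1}A_{ii}<\sigma<A_{00}$. For every $n\ge2$, equal sharing of any $B>2c$ establishes the norm.*

*Proof.* For $i\ge1$ we have $\pi_0-\pi_i\ge q-c$. Now $q=B$ at $f=e_0$, and $q\ge B/2$ at $z=1$. Also, by Eqs. (6) and (11), $\bar\pi\le\sum_if_iA_{ii}-\sigma$, which is negative when $f_0=0$. By continuity on $\Sigma\times[0,1]$, there are $\alpha\in(0,1/2)$, $\gamma>0$ and $\ell_1\in\mathbb R$ such that:

- $(\log(x_0/y))'\ge\gamma$ whenever $f_0\ge1-\alpha$ or $\ell\le\ell_1$;
- $\ell'\le-\gamma$ whenever $f_0\le\alpha$.

In particular, every orbit that reaches $f_0\ge1-\alpha$ converges to C.

Let $V$ bound all $|\pi_i|$, and put
$$\tau_*=\frac2\gamma\log\frac{1-\alpha}{\alpha},\qquad \ell_2=\ell_1-V\tau_*-1 .$$
Suppose that an orbit reaches $\ell\le\ell_2$. As long as $\ell\le\ell_1$, the quantity $\log(x_0/y)$ increases at rate at least $\gamma$. While $f_0\le\alpha$, the variable $\ell$ decreases. The passage from $f_0=\alpha$ to $f_0=1-\alpha$ takes at most the time $\tau_*$, during which $\ell$ gains at most $V\tau_*$. The orbit therefore reaches $f_0\ge1-\alpha$ before $\ell$ reaches $\ell_1$, and it converges to C.

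Every interior orbit that fails to converge to C thus satisfies $f_0<1-\alpha$ and $\ell>\ell_2$ forever. Since $p(D)$ is strictly decreasing, $\Phi\ge0$, with strict inequality whenever $D$ is not constant. By compactness, $\Phi$ has a positive minimum on $\{\alpha\le f_0\le1-\alpha\}\times[0,1]$. Hence there is $\Lambda>0$ such that
$$\ell'\le\Lambda\Phi-\gamma\qquad\text{whenever }f_0\le1-\alpha .$$
Because $\Gamma\ge0$, a non-converging orbit satisfies
$$\int_0^\tau(\Gamma+\Phi)\ge\frac{\gamma\tau+\ell_2-\ell(0)}{\Lambda}.$$
For initial points in a fixed cube, the right-hand side exceeds $\gamma\tau/(2\Lambda)$ for all large $\tau$, uniformly. By Lemma 2, the non-converging initial points in each cube form a null set. ∎

**Corollary 2.** *Consider the public good game (1) with $0<\sigma<(r-1)c$ and any $n\ge2$. The infimum of the capacities of all schedules that establish cooperation is $2c$ under optional participation, and $nc$ under compulsory participation.*

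*Proof.* Under optional participation, Theorem 3 gives the upper bound. Take an arbitrary schedule of capacity below $2c$. In a game between two defectors, each pays $p_1(e_1)<c$. At $f=e_1$, $z=1$, we therefore have
$$\pi_0\le-c-\sigma<-\sigma-p_1(e_1)=\pi_1<0 .$$
The inequalities $\pi_0<\pi_1<0$ persist on a set $\{f_0\le\eta,\ z\ge1-\eta\}$ with $\eta>0$. This set is forward invariant, and its orbits converge to N.

Under compulsory participation, a capacity below $nc$ gives $p_1((n-1)e_1)<c$, so universal defection attracts a neighborhood. Equal sharing of $B>nc$ makes cooperation strictly dominant. ∎

"Almost every" cannot be replaced by "every" here. On the line $f_0=(c+\sigma)/(rc)$ we have $\pi_0=0$ and $\pi_1=c-q$. Under equal sharing of $B>2c$, the fine $q$ exceeds $c$ at $z=1$ and is at most $B/(nf_1)$ at $z=0$. For large $n$, the line therefore contains an interior equilibrium.

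Without condition (11), equal sharing can fail where the threshold rule succeeds.

**Example.** Take the hawk–dove game $A_{00}=3$, $A_{01}=1$, $A_{10}=4$, $A_{11}=0$, with $\sigma=11/5$. For $f^*=(1/2,1/2)$ we have $(f^*-f)\cdot g(f)=2(f_0-1/2)^2$. The integral of this expression under a coarse correlated equilibrium is at most $0$, so the only such equilibrium is the point mass at $f^*$. Its payoff is $2<\sigma$, and Theorem 2 applies after rescaling. We claim that equal sharing fails for every $B<2n/25$.

If $B<1$, violators outperform the norm near $f=e_0$, and no interior orbit converges to C. Suppose that $1\le B<2n/25$. On the line $f_0=3/5$ we have $\pi_0=0$ and $\pi_1=1/5-q$. Here $q\ge1/2$ at $z=1$, and $q\le5B/(2n)<1/5$ at $z=0$. So there is an interior equilibrium Q, at which $q=1/5$ and $\Gamma=-12/25$.

Removing the conditioning, and then one of the $n-1$ sampled players, can only raise the mean of $1/(D+1)$. Hence
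$$q\le B\,\frac{1-(1-y)^{n-1}}{(n-1)y}\le\frac{B\rho}{(n-1)y}=\frac{B}{\mathbb ED}.$$
It follows that $\Phi=q\,\mathbb E[D+1]-B\le q$. The trace of the Jacobian at Q is thus at most $-12/25+1/5<0$.

In the coordinates $(s_0-s_1,s_0)$, the vector field is $(1-2f_0+q,\;2f_0-6/5)$. Its Jacobian determinant is $-2f_0f_1\operatorname{Cov}(p(D),m)$. This is positive, because $m$ is not constant and $\mathbb E[p(D)\mid m]$ strictly decreases with $m$. Therefore Q is a sink, which proves the claim.

### 3.5 Classification of the required capacity

Let $B^*(n)$ be the infimum of the capacities of all schedules that establish the norm under optional participation. With normalized payoffs, $B^*(n)\le2n$, because a constant fine of $2$ gives Eq. (8) everywhere. Our results combine as follows.

1. **The public good game.** For every $n$ and every fee $0<\sigma<(r-1)c$, we have $B^*(n)=2c$ (Corollary 2).

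2. **Games with a globally stable competitor.** Suppose that $f^*\ne e_0$ satisfies $(f^*-f)\cdot g(f)>0$ for all $f\ne f^*$, and that $\bar g(f^*)<w$. As in the example, the point mass at $f^*$ is the only coarse correlated equilibrium. Hence $B^*(n)$ has order $n$ for $\sigma<\bar g(f^*)$, and is bounded for $\bar g(f^*)<\sigma<w$ (Theorems 1 and 2).

3. **Coordination games.** Suppose that $A_{00}>\sigma^*=\max_{i\ge1}A_{ii}$. Then $B^*(n)$ has order $n$ for $\sigma<\sigma^*$, and is at most $2c$ for $\sigma^*<\sigma<A_{00}$ (Theorems 1 and 3).

4. **Arbitrary games satisfying (G1)–(G3).** The capacity $B^*(n)$ is bounded in all three cases of Lemma 3. In particular, every uniquely efficient norm can be established with bounded capacity for an interval of fees, except possibly when the best violation exactly ties with it at $e_0$.

## 4 Discussion

We have determined how the required strength of an anonymous sanctioning institution scales with group size, for a broad class of games. When players cannot leave, a stable competing behavior forces the capacity to grow linearly. When they can leave and the fee has a positive margin, a fixed capacity suffices. Unprofitable play drives participants away until the violators are few enough to be disciplined, and the group then grows again around the norm. The orbits that could avoid this outcome must repeatedly approach the limit of the institution's capacity, where volume expands, and so they form a null set.

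The comparison with [14,15] shows why the allocation of the budget matters. A per capita budget shrinks when participants leave, which is just when punishment could be effective. A fixed total does not. The value $2c$ is the amount needed to discipline the smallest possible game, that between two defectors. A bounded capacity was previously known to suffice when individuals are ranked [5,6]. Under replicator dynamics, free exit achieves this with equal treatment. The fee requires no monitoring of behavior, and the dynamics are the same if $\sigma$ is instead the payoff of a solitary activity, as in [9].

The hawk–dove example shows that using the full capacity can be harmful. For large $n$, the threshold rule never fines anyone more than equal sharing of the same capacity does, yet only the threshold rule succeeds. Diluted fines can sustain a stable state with partial participation and persistent violation. Bond and Hagerty [4] found, in a different model, that additional enforcement resources can also worsen crime.

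Because the convergence is deterministic, it carries over on bounded time intervals to processes that approximate Eq. (2) [21]. For fixed $n$ and almost every initial state, a finite population using proportional imitation enters any given neighborhood of C within a time independent of its size, with probability tending to $1$ as the size grows.

Several questions remain. We have assumed identical players and replicator dynamics. Corollary 1 bounds the time during which violation is common, but not the time that participation needs to recover. The constants in Theorem 2 are not optimized. Finally, outside the first three classes of Sect. 3.5, there may be fees that exceed the payoff of every competing evolutionarily stable state but have no positive margin. For those fees we do not know the order of $B^*(n)$.

## Appendix A

**The bound $\Gamma\ge-3L$.** Put $h(m)=\sum_if_i\,\mathbb E[u_i\mid m]$. Since $\mathbb E[a_i\mid m]=mf_i$, the law of total covariance gives
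$$\Gamma=\sum_i\mathbb E\big[\operatorname{Cov}(u_i,a_i\mid m)\big]+\operatorname{Cov}(h(m),m).$$

Changing the action of one of $m$ co-participants changes $u_i$ by at most $2L/m$. For $m\ge2$ this follows from (G1), by removing and then reinserting that player. For $m=1$ it follows from $0\le u_i\le1$. Writing $a_i$ as a sum of $m$ indicators, we obtain
$$|\operatorname{Cov}(u_i,a_i\mid m)|\le mf_i(1-f_i)\cdot\frac{2L}{m}\le2Lf_i .$$
The first term of $\Gamma$ is therefore at least $-2L$.

Let $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$. By (G1), the sequence $h(m)+LH_m$ is nondecreasing for $m\ge1$. Hence
$$\operatorname{Cov}(h(m),m)\ge-L\operatorname{Cov}(H_m,m).$$
Without conditioning, $m$ is a sum of $n-1$ independent indicators. The covariance of $H_m$ and $m$ is then $(n-1)z(1-z)$ times the mean of $1/(1+m_1)$, where $m_1$ is binomial with parameters $n-2$ and $1-z$. This mean is $\rho/[(n-1)(1-z)]$, so the unconditional covariance equals $z\rho$. Splitting according to whether $m=0$ gives
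$$z\rho=\rho\operatorname{Cov}(H_m,m)+\rho(1-\rho)\,\mathbb EH_m\,\mathbb Em .$$
Thus $\operatorname{Cov}(H_m,m)\le1$, and $\Gamma\ge-3L$.

**The bound $q\ge2$ on $T$.** This is immediate for $n\le4K$. Let $n>4K$, and let $X$ be binomial with parameters $n-1$ and $y$. Conditioning on the position of the first violator in the sample shows that
$$\Pr(D\ge K\mid m\ge1)\le\Pr(D\ge K\mid D\ge1)\le\Pr(X\ge K-1).$$
Hence $q\ge24\Pr(X\le K-2)$. This probability decreases with $y$, so it suffices to treat $(n-1)y=K+\sqrt K$.

Since $n-1\ge4K$ and $K\ge2500$, we then have $y\le0.255$. The standard deviation $b$ of $X$ satisfies $b\ge0.86\sqrt K\ge43$, and $(\sqrt K+2)/b\le1.21$. By the Berry–Esseen inequality, whose constant is less than $1$ [22], the distribution function of the standardized binomial variable differs from the standard normal distribution function $\mathcal N$ by at most $1/b$. Therefore
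$$\Pr(X\le K-2)\ge\mathcal N(-1.21)-\frac1{43}>0.113-0.024>\frac1{12},$$
and $q\ge2$.
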